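\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\epsilon}
\newcommand{\tG}{\widetilde G}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Low rank approximation with optimal constants using codes of dual distance seven}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrices whose rows are random codewords can replace Gaussian matrices in randomized low rank approximation. Ubaru, Mazumdar and Saad gave a $(1+\eps)$ error bound for rank $k$ using $O(k\log(k/\eps)/\eps^2)$ samples when the dual distance of the code exceeds $4$, and $O(k/\eps)$ samples when it exceeds $k$. In this paper we show that a constant dual distance gives the optimal number of samples, including the leading constant.

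The results are the following.
(i) For every binary linear code of dual distance at least $7$ and every input matrix, $(1+o(1))(k+k/\eps)$ samples give squared Frobenius error within a factor $1+\eps$ of the best possible, with probability $1-o(1)$.
(ii) The spectral norm error and the computed singular values obey bounds that do not involve the dimensions of the input.
(iii) No sampling matrix drawn independently of the input has smaller leading constants in the Frobenius or the spectral norm.
(iv) Dual distance $5$ is enough for $O(k/\eps)$ samples.
(v) Both thresholds are exact: (i) fails for dual distance $6$, and (iv) fails for dual distance $4$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{arge} matrices in data analysis and scientific computing are often close to matrices of small rank, and randomized sampling is a standard way to find such approximations \cite{HMT}. Given an $m\times n$ matrix $A$, one draws an $n\times\ell$ matrix $\Om$, forms $Y=A\Om$, and extracts a rank-$k$ approximation $\hat A_k$ from the range of $Y$. The error is compared with that of the truncated singular value decomposition $A_k$. We write $E_k=\|A-A_k\|_F^2$.

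For a Gaussian $\Om$ the worst case is known precisely. Halko, Martinsson and Tropp \cite{HMT} bounded the mean squared Frobenius error of the projection onto the range of $Y$ by $(1+k/(\ell-k-1))E_k$. Epperly and Webber \cite{EW} refined this bound and proved that no distribution of $\Om$ does better. Witten and Cand\`es \cite{WC} identified the worst case for the spectral norm. These analyses rest on rotation invariance.

Ubaru, Mazumdar and Saad \cite{UMS} proposed taking the rows of $\Om$ to be randomly signed codewords of a linear code. Such matrices need little randomness and allow fast multiplication. Their main theorem states that
\begin{equation}\label{eq:old}
\|A-\hat A_k\|_F\le(1+\eps)\sqrt{E_k},\qquad
\|A-\hat A_k\|_2^2\le\sigma_{k+1}^2+\rho,\qquad
\sigma_j(\hat A_k)\ge\frac{\sigma_j}{\sqrt{1+\rho/\sigma_j^2}},
\end{equation}
with $\rho=3n\sigma_{k+1}^2/\ell$. At a fixed failure probability, it asks for $\ell=O(k\log(k/\eps)/\eps^2)$ if the dual distance exceeds $4$. For $\ell=O(k/\eps)$ it asks for dual distance above $k$, following \cite{CW}.

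The optimal order has since been reached by other sampling matrices. It holds for sign matrices and sparse matrices with logarithmic independence \cite{CNW,CDDR}. Subspace embeddings of optimal order were recently obtained from SparseStack \cite{Heidary} and from two rounds of the randomized Hadamard transform \cite{YangSRHT}. These results leave a constant factor in the number of samples.

Less is known about the constant. Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM} found the mean error for independent sub-Gaussian entries when $A$ has large stable rank, and Oymak and Tropp \cite{OT} proved universality of the embedding threshold for independent entries. For structured matrices, the experiments in \cite{UMS,EW} show Gaussian accuracy, and \cite{EW} calls for a theory of this. Yang \cite{YangSVD} studies the question for the mean error, and shows that the mean relative error can diverge even when a Gaussian limit holds. For codes of dual distance at least $5$, the Gram matrix of random codewords follows the Marchenko--Pastur law \cite{XX,CTX}. That law does not exclude a single small singular value, which is enough to spoil a low rank approximation.

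\subsection*{Our Contribution}
We prove that, for every code of dual distance at least $7$ and every $A$, with probability $1-o(1)$ as $\ell\to\infty$,
\[
\|A-\hat A_k\|_F^2\le\Big(1+\frac{k}{\ell'-k}\Big)E_k,
\qquad \ell'=(1-o(1))\ell,
\]
and the last two bounds in \eqref{eq:old} hold with
\[
\rho=\frac{E_k}{(\sqrt{\ell'}-\sqrt k)^2}.
\]
This is Theorem~\ref{thm:main}. Any $k<\ell'$ is allowed, so an oversampling of $o(k)$ is covered. Both constants are optimal among all distributions of $\Om$. To our knowledge, they were not previously known for any sampling matrix whose rows have only bounded independence.

Under the weaker hypothesis of \cite{UMS}, dual distance above $4$, the same theorem holds with $\ell'$ a constant multiple of $\ell$. This reduces $O(k\log(k/\eps)/\eps^2)$ samples to $O(k/\eps)$. It also replaces $n\sigma_{k+1}^2$ by $E_k$, up to a constant. Proposition~\ref{prop:codes} shows that neither $5$ nor $7$ can be lowered.

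There are three limitations. We ask for $2n$ codewords where \cite{UMS} asks for $n$, which is one more message bit. Our failure probability decays only polynomially in $\ell$. This is unavoidable for the codes considered, so for exponentially small failure probabilities the high dual distance statement of \cite{UMS} is not superseded. Finally, we have not optimized the rate in the $o(1)$ terms, and it is slow.

The proof inserts the rows of $\Om$ one at a time into a block matrix, and adjusts the diagonal blocks so that the inverse is a matrix submartingale. Moving a barrier to control a resolvent is the method of Batson, Spielman and Srivastava \cite{BSS}, applied to sums of independent rank-one matrices in \cite{SV,CT}. Moving the spectral parameter to cancel the drift of a resolvent is the method of characteristics, see \cite{vSW}. The additional ingredients here are an insertion step that is an exact congruence, and a third moment estimate for the resolvent tested against the whole code.

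\paragraph*{Outline} Section~\ref{sec:prelim} fixes notation and recalls facts about codes. Section~\ref{sec:construct} describes the sampling matrix, and Section~\ref{sec:algo} the algorithm and its cost. Section~\ref{sec:analysis} proves the error bounds and their optimality. Section~\ref{sec:choice} shows which dual distances are necessary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Definitions}
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm of a vector. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The semidefinite order is $\preceq$, and $a_+=\max(a,0)$. The letter $C$ denotes absolute constants that may change between occurrences. The absolute constants $C_0$ and $C_1$ are fixed.

\subsection{Error Correcting Codes}
Consider a binary linear code of length $\ell\ge2$, dimension $r$ and size $N=2^r$. Its \emph{dual distance} $d^\perp$ is the least weight of a nonzero word in the dual code. Any $d^\perp-1$ coordinates of a uniformly random codeword are independent uniform bits \cite[Ch.~5]{MS}. We map a codeword $c$ to the unit vector $\ell^{-1/2}((-1)^{c_1},\dots,(-1)^{c_\ell})^\top$. Let $\cX\subset\R^\ell$ be the set of these $N$ vectors, and let $\E_x$ denote the average over $x\in\cX$.

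\begin{lemma}[Moments of a codeword]\label{lem:mom}
Let $\alpha$ be a positive integer with $2\alpha<d^\perp$. For every matrix $F$ with $\ell$ columns,
\[
\E_x\|Fx\|^{2\alpha}\le(2\alpha-1)!!\,\big(\|F\|_F^2/\ell\big)^\alpha .
\]
If $d^\perp\ge5$, then $\E_x xx^\top=I/\ell$ and $N\ge\binom\ell2$.
\end{lemma}
\begin{IEEEproof}
The function $\|Fx\|^{2\alpha}$ is a polynomial of degree $2\alpha$, so its mean is the same as for independent signs. Apply Khintchine's inequality to each row of $F$, and then Minkowski's inequality in $L^\alpha$. Pairwise independence gives the covariance. If $d^\perp\ge5$, the $\binom\ell2$ products of two distinct coordinates are orthogonal functions on $\cX$, which gives the bound on $N$.
\end{IEEEproof}

\section{Construction of Subsampled Code Matrix}\label{sec:construct}
We use the subsampled code matrix of \cite{UMS}. Draw $x_1,\dots,x_n$ from $\cX$ uniformly without replacement. Independently, draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$. Then
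\begin{equation}\label{eq:SCM}
\Om=[\varepsilon_1x_1,\ \dots,\ \varepsilon_nx_n]^\top\in\R^{n\times\ell}.
\end{equation}
We assume throughout that $n\le N/2$. We write $\E_j$ for the conditional expectation given $(x_i,\varepsilon_i)$, $i\le j$. Only the next two properties of the sampling are used. They are immediate for sampling with replacement, so our upper bounds hold in that model too, for every $n$.

\begin{lemma}[Row sampling]\label{lem:samp}
Let $d^\perp\ge5$ and $0<\theta<1$.
\begin{enumerate}
\item If $f\ge0$ is a function on $\cX$ determined by the first $j-1$ draws, then $\E_{j-1}f(x_j)\le2\,\E_xf(x)$.
\item With probability at least $1-C\theta^{-8}/\ell$, we have $\E_{j-1}x_jx_j^\top\preceq(1+\theta)I/\ell$ for all $j\le n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given the past, $x_j$ is uniform on the set of unused vectors, which has $N_j\ge N/2$ elements. This proves the first claim.

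The unused set is a uniformly random subset of $\cX$ of size $N_j$. The matrices $xx^\top$ have norm one and mean $I/\ell$. By the matrix Chernoff bound without replacement \cite[Theorem 2.2]{Tropp}, their sum over such a subset has norm above $(1+\theta)N_j/\ell$ with probability at most $\ell\exp(-\theta^2N_j/(3\ell))$. Since $\ell\le2\sqrt N$, a union bound over $j$ gives failure probability at most
\[
2N^{3/2}\exp(-\theta^2\sqrt N/12)\le C\theta^{-8}N^{-1/2}\le C\theta^{-8}/\ell .
\]
\end{IEEEproof}

\subsection{Intuition}
The approximation fails when two important rows of $\Om$ are nearly parallel. For two random codewords, Lemma~\ref{lem:mom} bounds the probability of this by $O(\ell^{-\alpha})$ when $d^\perp>2\alpha$. Among $k$ rows there are about $k^2/2$ pairs. For $\alpha=2$ the total is small once $\ell$ is a large multiple of $k$. For $\alpha=3$ it is small for all $k\le\ell$. This suggests the thresholds $5$ and $7$. The work lies in showing that nothing worse happens, whatever the input.

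\section{Algorithm and Computational Cost}\label{sec:algo}
The algorithm is the prototype of \cite{HMT,UMS}.
\begin{enumerate}
\item Draw $\Om$ as in \eqref{eq:SCM} and compute $Y=A\Om$.
\item Compute an orthonormal basis $Q$ for the range of $Y$. We write $P=QQ^\top$.
\item Return $\hat A_k=Q\,(Q^\top A)_k$, where $(\cdot)_k$ is a best rank-$k$ approximation.
\end{enumerate}
The bounds we prove for $\hat A_k$ also hold for the untruncated matrix $PA$.

Deleting coordinates from the dual of a triple-error-correcting BCH code gives a code of any length $\ell$ with $d^\perp\ge7$ and $O(\ell^3)$ words. Adding rows to the generator matrix never lowers $d^\perp$. Hence, if $2n\le2^\ell$, we can arrange $2n\le N=O(n+\ell^3)$. Drawing $\Om$ then takes $O(n\log N)$ random bits. Each coordinate of a linear code is a column of the $N\times N$ Hadamard matrix. So the trimmed Hadamard transform \cite{AL} computes $Y$ in $O(mN\log\ell)$ operations, which is $O(mn\log\ell)$ when $n\ge\ell^3$.

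\section{Analysis}\label{sec:analysis}
We first prove a one-sided embedding theorem with sharp constants. We then combine it with deterministic error bounds.

\subsection{Setup}
We work in $\R^\ell\oplus\R^m$, and identify $x\in\R^\ell$ with $(x,0)$ and $b\in\R^m$ with $(0,b)$. An $m\times m$ matrix is regarded as acting on the second summand. Let $\Pi$ be the orthogonal projector onto the first summand.

A \emph{state} is a triple $(t,Y,T)$, with $t>0$, $Y\in\R^{m\times\ell}$ and $T\in\R^{m\times m}$ symmetric, such that
\[
H=T+YY^\top/t\succ0 .
\]
The matrix $T$ itself may be indefinite. To a state we attach
\begin{equation}\label{eq:G}
L=\begin{bmatrix}tI&Y^\top\\ Y&-T\end{bmatrix},\qquad
G=L^{-1}=\frac\Pi t-K,\qquad
K=\begin{bmatrix}-Y^\top/t\\ I\end{bmatrix}H^{-1}\begin{bmatrix}-Y/t& I\end{bmatrix}\succeq0 .
\end{equation}
This is the block inversion formula, the Schur complement being $-H$. The lower right block of $G$ is $-H^{-1}$. For $t>0$, the condition $H\succ0$ holds exactly when $L$ has $\ell$ positive and $m$ negative eigenvalues. We use two operations on states.

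\begin{lemma}[Shift]\label{lem:shift}
Let $(t,Y,T)$ be a state, $0\le s<t$, $\theta>0$ and $b\in\R^m$. Then $(t-s,Y,T+\theta bb^\top)$ is a state, and its matrices satisfy $\widetilde H\succeq H+\theta bb^\top$ and
\[
\tG-G\succeq s(1-s/t)\,\tG\Pi\tG+\theta\,\tG bb^\top\tG .
\]
\end{lemma}
\begin{IEEEproof}
The bound on $\widetilde H$ is immediate. Put $Z=s\Pi+\theta bb^\top$, so that $\widetilde L=L-Z$. Applying the resolvent identity twice gives $\tG-G=\tG(Z-ZGZ)\tG$. By \eqref{eq:G}, $ZGZ\preceq Z\Pi Z/t=s^2\Pi/t$.
\end{IEEEproof}

\begin{lemma}[Insertion]\label{lem:insert}
Let $(t,Y,T)$ be a state, $x\in\R^\ell$, $b\in\R^m$ and $\varepsilon=\pm1$. Put
\begin{equation}\label{eq:uv}
u=Gx,\qquad v=Gb,\qquad p=x^\top Gx,\qquad q=x^\top Gb,\qquad w=-b^\top Gb=b^\top H^{-1}b .
\end{equation}
If $|q|<1$, then $(t,\,Y+\varepsilon bx^\top,\,T-p\,bb^\top)$ is a state. Its inverse matrix is $G+\Delta$, where
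\begin{equation}\label{eq:Delta}
\Delta=-\frac{w\,uu^\top}{(\varepsilon+q)^2}-\frac{uv^\top+vu^\top}{\varepsilon+q}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $Lu=x$, the new block matrix is
\[
L+\varepsilon(bx^\top+xb^\top)+p\,bb^\top=(I+\varepsilon bu^\top)\,L\,(I+\varepsilon ub^\top).
\]
The last factor has inverse $J=I-ub^\top/(\varepsilon+q)$. By Sylvester's law of inertia the new triple is a state. Expanding $JGJ^\top$ gives \eqref{eq:Delta}.
\end{IEEEproof}

\subsection{Subsampled Code Matrices and One-Sided Embedding}

\begin{theorem}[One-sided embedding]\label{thm:embed}
There is an absolute constant $C_0$ with the following property. Let $0<\eta<1$ and $\ell\ge C_0\eta^{-44}$. Fix $A\in\R^{m\times n}$ and $m\times m$ matrices $\Lambda\succ0$ and $R\succeq0$. Suppose that
\[
d:=\tr(A^\top\Lambda^{-1}A)\le(1-\eta)\ell ,
\]
and that either $d^\perp\ge7$, or $d^\perp\ge5$ and $d\le\eta^{15}\ell/C_0$. Put $\tau=1-d/\ell-\eta/2$. Then, with probability at least $1-\eta$,
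\[
H_*:=\Lambda-AA^\top+\tau^{-1}A\Om\Om^\top A^\top\succ0
\qquad\text{and}\qquad
\tr(RH_*^{-1})\le(1+\eta)\tr(R\Lambda^{-1}).
\]
\end{theorem}

For example, let $d^\perp\ge7$ and let $V$ have $k<(1-\eta)\ell$ orthonormal columns. Taking $A=V^\top$ and $\Lambda=\sqrt{k/((1-\eta)\ell)}\,I$ gives $\sigma_k(V^\top\Om)\ge\sqrt{1-\eta}-\sqrt{k/\ell}$, which is the Gaussian lower edge. For Gaussian matrices, inequalities of this kind come from Gordon's theorem \cite{Gordon}.

\begin{IEEEproof}
Conjugating by $\Lambda^{-1/2}$, we may assume that $\Lambda=I$. Let $b_1,\dots,b_n$ be the columns of $A$, so that $d=\sum_j\|b_j\|^2$. Zero columns can be discarded, so assume there are none. Put $\theta=\eta/100$.

\emph{Step 1: the process.} Start from the state $(t_0,Y_0,T_0)=((1+2\theta)^{-1},\,0,\,(1-\theta)I)$. For $j=1,\dots,n$, round $j$ has three phases.
\begin{itemize}
\item \emph{Check.} Put $\omega_j=\min\{b_j^\top H_{j-1}^{-1}b_j,\ 1/\theta\}$. Stop if
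\[
\text{(S1)}\quad\sum_{i\le j}\omega_i>(1+3\theta)d,
\qquad\text{or}\qquad
\text{(S2)}\quad\E_{j-1}x_jx_j^\top\not\preceq(1+\theta)I/\ell .
\]
\item \emph{Shift.} Apply Lemma~\ref{lem:shift} with $b=b_j$ and
\[
s=s_j=(1+6\theta)\omega_j/\ell+\mu_j,
\]
and call the new inverse $\tG_j$. Here $\mu_j$ is the least number in $[0,\ \theta^2-\sum_{i<j}\mu_i]$ for which
\begin{equation}\label{eq:frob}
\|\tG_j\Pi\|_F^2\le\theta^{-4}\ell .
\end{equation}
If there is no such number, take $\mu_j$ to be the right endpoint. Put $v_j=\tG_jb_j$. After shifting, stop if
\[
\text{(S3)}\quad\eqref{eq:frob}\text{ fails},
\qquad\text{or}\qquad
\text{(S4)}\quad\sum_{i\le j}\|v_i\|^2>\theta^{-3}\ell .
\]
\item \emph{Insertion.} Define $u_j,p_j,q_j,w_j$ by \eqref{eq:uv} from $\tG_j$, $x_j$ and $b_j$. Stop if
\[
\text{(S5)}\quad|q_j|>\theta,
\qquad\text{or}\qquad
\text{(S6)}\quad\sum_{i\le j}(1+\theta-p_i)_+\|b_i\|^2>\theta .
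\]
Otherwise apply Lemma~\ref{lem:insert} with $\varepsilon=\varepsilon_j$, and call the increment $\Delta_j$.
\end{itemize}
After a stop, the state no longer changes. We put $\Delta_j=0$ if no insertion is made in round $j$, and $\mu_j=0$, $v_j=0$ if no shift is made. Let $G_j$ and $H_j$ belong to the state after round $j$. The first two phases of round $j$, and $w_j$, are determined by the first $j-1$ draws. Rules (S5) and (S6) do not involve $\varepsilon_j$.

By (S1) and $\sum\mu_i\le\theta^2$, every value of $t$ considered satisfies
\begin{equation}\label{eq:t}
t\ge1-2\theta-(1+6\theta)(1+3\theta)d/\ell-\theta^2\ge1-d/\ell-12\theta\ge\tau\ge50\theta .
\end{equation}
Also $s_j\le2\theta^2\le\theta t$. So the process is well defined, and $\tG_j$ depends continuously on $\mu_j$. If $\mu_j>0$, then \eqref{eq:frob} either fails or holds with equality. Hence
\begin{equation}\label{eq:mu}
\mu_j\|\tG_j\Pi\|_F^2\ge\mu_j\theta^{-4}\ell .
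\end{equation}

\emph{Step 2: deterministic bounds.} Lemma~\ref{lem:shift} gives $\widetilde H_j\succeq H_{j-1}+\theta b_jb_j^\top$, so $0<w_j\le\omega_j\le1/\theta$.

Suppose the insertion phase of round $j$ is reached, and let $K$ be the matrix \eqref{eq:G} of the shifted state. By \eqref{eq:frob} and \eqref{eq:t},
\[
\|\Pi K\Pi\|_2\le1/t+\theta^{-2}\sqrt\ell\le h:=2\theta^{-2}\sqrt\ell .
\]
For an $m\times m$ matrix $W\succeq0$ we have $\Pi\tG_jW^{1/2}=-(\Pi K^{1/2})(K^{1/2}W^{1/2})$. Therefore
\begin{equation}\label{eq:CS}
\tr(W\tG_j\Pi\tG_j)\le h\tr(W\widetilde H_j^{-1}),
\qquad\text{and in particular}\qquad
\|\Pi v_j\|^2\le hw_j .
\end{equation}

A completed round $i$ adds $(\theta-p_i)b_ib_i^\top$ to $T$, and $\theta-p_i\le-1+(1+\theta-p_i)_+$. By (S6), after $j$ completed rounds,
\begin{equation}\label{eq:T}
T_j\preceq(1-\theta)I-\sum_{i\le j}b_ib_i^\top+Z,\qquad Z\succeq0,\quad\tr Z\le\theta .
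\end{equation}
An interrupted round adds at most one further positive semidefinite term of rank one. So in every case $H_n\preceq H_0+Z+Z'$, where $Z'\succeq0$ has rank at most $\ell+1$. Adding $Z$ to $H_0$ lowers the trace of the inverse by at most $\theta/(1-\theta)^2$. Adding $Z'$ lowers it by at most a further $(\ell+1)/(1-\theta)$. Thus $\tr(H_0^{-1}-H_n^{-1})\le2\ell$. The upper left block of $G_n$ has trace at most $\ell/(50\theta)$, and that of $G_0$ is positive definite. We conclude that, for every outcome,
\begin{equation}\label{eq:budget}
\tr(G_n-G_0)\le\ell/\theta .
\end{equation}

\emph{Step 3: $G_j$ is a submartingale.} Let $\Gamma_j=\E_{j-1}G_j-G_{j-1}$. It is zero if no shift is made in round $j$. We claim that otherwise
\begin{equation}\label{eq:drift}
\Gamma_j\succeq\Big(\frac{\theta\omega_j}{\ell}+\frac{\mu_j}2\Big)\tG_j\Pi\tG_j+\frac\theta2\,v_jv_j^\top .
\end{equation}
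We drop the index $j$. By Lemma~\ref{lem:shift}, the shift contributes at least $(1-\theta)s\,\tG\Pi\tG+\theta vv^\top$. This proves \eqref{eq:drift} if the insertion phase is not reached.

If it is reached, fix a value of $x_j$ for which the insertion is made, and average \eqref{eq:Delta} over the sign. Since $|q|\le\theta$,
\[
\E_\varepsilon\Delta=-\frac{1+q^2}{(1-q^2)^2}\,w\,uu^\top+\frac q{1-q^2}(uv^\top+vu^\top)
\succeq-(1+2\theta)w\,uu^\top-\frac{2q^2}{\theta w}\,vv^\top .
\]
Here we used $a(uv^\top+vu^\top)\succeq-\theta w\,uu^\top-a^2(\theta w)^{-1}vv^\top$. The final lower bound is negative semidefinite, so it also holds for the values of $x_j$ at which $\Delta=0$.

As (S2) did not occur, $\E_{j-1}uu^\top\preceq(1+\theta)\tG\Pi\tG/\ell$. Together with \eqref{eq:CS}, it also gives
\[
\E_{j-1}\frac{2q^2}{\theta w}\le\frac{4\|\Pi v\|^2}{\theta w\ell}\le\frac{4h}{\theta\ell}\le\frac\theta2 .
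\]
Adding the contribution of the shift, and using $(1-\theta)(1+6\theta)-(1+2\theta)(1+\theta)\ge\theta$, we obtain \eqref{eq:drift}.

\emph{Step 4: rules (S2)--(S5).} By Lemma~\ref{lem:samp}, (S2) has probability at most $C\theta^{-8}/\ell$. By \eqref{eq:budget}, $\E\sum_j\tr\Gamma_j\le\ell/\theta$. With \eqref{eq:mu} and \eqref{eq:drift}, this gives
\[
\E\sum_j\mu_j\le2\theta^3,\qquad \E\sum_j\|v_j\|^2\le2\theta^{-2}\ell .
\]
If (S3) occurs, then $\sum_j\mu_j=\theta^2$. By Markov's inequality, each of (S3) and (S4) has probability at most $2\theta$.

By Lemmas~\ref{lem:mom} and~\ref{lem:samp}, the conditional probability of (S5) in round $j$ is at most $6\|\Pi v_j\|^4/(\theta^4\ell^2)$. Over the rounds that reach the insertion phase, $\|\Pi v_j\|^2\le h/\theta$ and $\sum\|v_j\|^2\le\theta^{-3}\ell$. So (S5) has probability at most $12\theta^{-10}\ell^{-1/2}$.

\emph{Step 5: weighted traces and rule (S1).} Fix $m\times m$ matrices $W_0,\dots,W_n\succeq0$, and put $\Psi_j=\sum_{i=0}^n\tr(W_iH_{\min(i,j)}^{-1})$. We claim that
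\begin{equation}\label{eq:Psi}
\Pr\big[\Psi_n>(1+\theta)\Psi_0\big]\le C\theta^{-6}\ell^{-1/2}.
\end{equation}
We may assume $\Psi_0>0$. Let $R_j=\sum_{i\ge j}W_i$. Then $\Psi_j-\Psi_{j-1}=-\tr R_j(G_j-G_{j-1})$. So $\Psi_j$ is a nonnegative supermartingale, and its expected decrements $g_j=\tr(R_j\Gamma_j)\ge0$ satisfy $\E\sum_jg_j\le\Psi_0$.

The conditional variance of $\Psi_j$ is zero unless the insertion phase is reached. In that case put $y=\tr(R_j\tG_j\Pi\tG_j)/\ell$, and drop the index on $u,v,w$. By \eqref{eq:CS} and \eqref{eq:drift},
\[
y\le h\Psi_{j-1}/\ell,\qquad g_j\ge\theta wy+\tfrac\theta2\,v^\top R_jv .
\]
By \eqref{eq:Delta}, $|\tr(R_j\Delta_j)|\le2w\,u^\top R_ju+3|u^\top R_jv|$. Lemmas~\ref{lem:mom} and~\ref{lem:samp} give $\E_{j-1}(u^\top R_ju)^2\le6y^2$ and, with the Cauchy--Schwarz inequality, $\E_{j-1}(u^\top R_jv)^2\le2y\,v^\top R_jv$. Since $w\le1/\theta$, the conditional variance of $\Psi_j$ is at most
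\[
Cy\,(w^2y+v^\top R_jv)\le C\theta^{-2}y\,g_j\le C\theta^{-4}\ell^{-1/2}\,\Psi_{j-1}\,g_j .
\]
Stop the martingale part of $\Psi$ at the first $j$ with $\Psi_j>(1+\theta)\Psi_0$. Its second moment is then at most $C\theta^{-4}\ell^{-1/2}\Psi_0^2$, and it exceeds $\theta\Psi_0$ if such a $j$ exists. Chebyshev's inequality proves \eqref{eq:Psi}.

Take $W_{i-1}=b_ib_i^\top$ and $W_n=0$. Then $(1+\theta)\Psi_0=d(1+\theta)/(1-\theta)\le(1+3\theta)d$, and $\Psi_n=\sum_ib_i^\top H_{i-1}^{-1}b_i$. So (S1) has probability at most $C\theta^{-6}\ell^{-1/2}$.

\emph{Step 6: rule (S6).} This is the only step in which dual distances $5$ and $7$ differ. Let $\alpha=3$ if $d^\perp\ge7$, and $\alpha=2$ otherwise. For each fixed $x\in\cX$, define a martingale by
\[
M_j(x)=\sum_{i\le j}\xi_i(x),\qquad \xi_i(x)=x^\top(\Delta_i-\E_{i-1}\Delta_i)\,x .
\]
Since the shifts are predictable, $x^\top G_jx=1+2\theta+\sum_{i\le j}x^\top\Gamma_ix+M_j(x)$. We have $\Gamma_i\succeq0$ and $\tG_j\succeq G_{j-1}$. So, whenever the insertion phase of round $j$ is reached,
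\begin{equation}\label{eq:p}
p_j\ge1+2\theta+M_{j-1}(x_j).
\end{equation}

Put $\nu_j=(w_j^2+\|v_j\|^2)^{1/2}$ if that phase is reached, and $\nu_j=0$ otherwise. These numbers are predictable, and (S1) and (S4) give $\sum_j\nu_j^2\le2\theta^{-3}\ell$. From \eqref{eq:Delta},
\[
|x^\top\Delta_jx|\le2w_j(x^\top u_j)^2+3|x^\top u_j|\,|x^\top v_j| .
\]
By Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality,
\[
\big(\E_x|x^\top\Delta_jx|^\alpha\big)^{1/\alpha}\le C\big(w_j\|u_j\|^2+\|u_j\|\,\|v_j\|\big)/\ell .
\]
By \eqref{eq:frob} and Lemmas~\ref{lem:mom} and~\ref{lem:samp}, $\E_{j-1}\|u_j\|^{2\alpha}\le C\theta^{-4\alpha}$. Hence
\[
\E_{j-1}\E_x|\xi_j(x)|^\alpha\le C(\theta^{-4}\nu_j/\ell)^\alpha .
\]
Burkholder's inequality \cite{Burk} states that $\E|M_j(x)|^\alpha\le C\,\E(\sum_{i\le j}\xi_i(x)^2)^{\alpha/2}$. By H\"older's inequality,
\[
\Big(\sum_i\xi_i^2\Big)^{\alpha/2}\le\Big(\sum_i\nu_i^2\Big)^{\alpha/2-1}\sum_{i:\,\nu_i>0}\nu_i^{2-\alpha}|\xi_i|^\alpha .
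\]
Combining these estimates with the deterministic bound on $\sum\nu_i^2$, we get, for every $j$,
\[
\E\,\E_x|M_j(x)|^\alpha\le C(\theta^{-4}/\ell)^\alpha(\theta^{-3}\ell)^{\alpha/2}\le C\theta^{-6\alpha}\ell^{-\alpha/2}.
\]
By \eqref{eq:p},
\[
(1+\theta-p_j)_+\le(|M_{j-1}(x_j)|-\theta)_+\le\theta^{1-\alpha}|M_{j-1}(x_j)|^\alpha .
\]
The function $M_{j-1}$ is determined by the first $j-1$ draws, so the first part of Lemma~\ref{lem:samp} applies. Multiply by $\|b_j\|^2$, sum over $j$, and use Markov's inequality. This shows that (S6) has probability at most $C\theta^{-7\alpha}d\,\ell^{-\alpha/2}$. The bound is at most $C\theta^{-21}\ell^{-1/2}$ for $\alpha=3$, and equals $C\theta^{-14}d/\ell$ for $\alpha=2$.

\emph{Step 7: conclusion.} Apply \eqref{eq:Psi} once more, with $W_n=R$ and the other weights zero. If $C_0$ is large enough, this exceptional event and (S1)--(S6) have total probability at most $4\theta+\eta/2\le\eta$. Outside these events all $n$ rounds are completed. Then $Y_n=A\Om$, $t_n\ge\tau$ by \eqref{eq:t}, and $T_n\preceq I-AA^\top$ by \eqref{eq:T}. Hence $H_*\succeq H_n\succ0$, and
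\[
\tr(RH_*^{-1})\le\tr(RH_n^{-1})\le\frac{1+\theta}{1-\theta}\tr R\le(1+\eta)\tr R .
\]
\end{IEEEproof}

\subsection{Deterministic Error Bounds}
Write $A_k=U_1\Sigma_1V_1^\top$, where $U_1$ and $V_1$ have $k$ orthonormal columns. The next lemma is a variant of the structural bounds in \cite{HMT,Gu}.

\begin{lemma}\label{lem:det}
We always have $\|A-\hat A_k\|_F^2\le E_k+\|(I-P)A_k\|_F^2$. Suppose moreover that $\rho>0$ and
\begin{equation}\label{eq:cone}
\|A^\top z\|^2+\rho\|U_1^\top z\|^2\le\rho\|z\|^2\qquad\text{whenever }Y^\top z=0 .
\end{equation}
Then $\|(I-P)A\|_2^2\le\rho$, $\ \|A-\hat A_k\|_2^2\le\sigma_{k+1}^2+\rho$, and $\sigma_j^2\ge\sigma_j(\hat A_k)^2\ge\sigma_j^4/(\sigma_j^2+\rho)$ for $j\le k$.
\end{lemma}
\begin{IEEEproof}
Among matrices of rank at most $k$ with columns in the range of $P$, the matrix $\hat A_k$ is closest to $A$ in the Frobenius norm. Compare it with $PA_k$. The two terms of $A-PA_k=(A-A_k)+(I-P)A_k$ have orthogonal row spaces, which gives the first claim.

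Condition \eqref{eq:cone} directly gives $\|(I-P)A\|_2^2\le\rho$. The two terms of $A-\hat A_k=(I-P)A+(PA-\hat A_k)$ have orthogonal column spaces, and the second has norm $\sigma_{k+1}(PA)\le\sigma_{k+1}$. This gives the spectral bound.

Since $\|A^\top z\|\ge\|\Sigma_1U_1^\top z\|$, condition \eqref{eq:cone} also gives $\|(\Sigma_1^2+\rho I)^{1/2}U_1^\top(I-P)\|_2^2\le\rho$. Equivalently, $U_1^\top(I-P)U_1\preceq\rho(\Sigma_1^2+\rho I)^{-1}$. Therefore
\[
V_1^\top A^\top PAV_1=\Sigma_1U_1^\top PU_1\Sigma_1\succeq\Sigma_1^4(\Sigma_1^2+\rho I)^{-1}.
\]
For $j\le k$ we have $\sigma_j\ge\sigma_j(\hat A_k)=\sigma_j(PA)\ge\sigma_j(PAV_1)$, and the last claim follows.
\end{IEEEproof}

\subsection{Error Bounds}

\begin{theorem}[Sharp error bounds for code matrices]\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let $0<\eta<1$. Let $\Om$ be the matrix \eqref{eq:SCM} for a binary linear code of length $\ell\ge C_1\eta^{-44}$ with at least $2n$ words. Put
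\[
\ell'=\begin{cases}(1-\eta)\ell&\text{if the dual distance is at least }7,\\
\eta^{15}\ell/C_1&\text{if the dual distance is }5\text{ or }6.\end{cases}
\]
Fix any $A\in\R^{m\times n}$ and $1\le k<\ell'$, and put $\rho=\|A-A_k\|_F^2/(\sqrt{\ell'}-\sqrt k)^2$. Then the following bounds hold together with probability at least $1-\eta$.
\begin{enumerate}
\item Frobenius norm error:
\begin{equation}\label{eq:F}
\|A-\hat A_k\|_F^2\le\Big(1+\frac k{\ell'-k}\Big)\|A-A_k\|_F^2 .
\end{equation}
\item Spectral norm error:
\begin{equation}\label{eq:S}
\|A-QQ^\top A\|_2^2\le\rho,\qquad\|A-\hat A_k\|_2^2\le\sigma_{k+1}^2+\rho .
\end{equation}
\item Singular values, for all $j\le k$ with $\sigma_j>0$:
\begin{equation}\label{eq:V}
\sigma_j\ge\sigma_j(\hat A_k)\ge\frac{\sigma_j}{\sqrt{1+\rho/\sigma_j^2}} .
\end{equation}
\end{enumerate}
\end{theorem}

We apply Theorem~\ref{thm:embed} at most twice, each time with $\eta/2$ in place of $\eta$. Put $\ell''=(1+\eta/2)\ell'$. If $C_1$ is large enough, the hypotheses of that theorem hold whenever $d\le\ell''$. We may assume that $A\ne0$ and, by restricting to its range, that $m=\operatorname{rank}A$. Put $c=\sqrt{k/\ell'}<1$.

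If $m\le k$, take $\Lambda=cAA^\top$. Then $d=m/c\le\ell'$, and $H_*\succ0$ implies $YY^\top\succ0$. So $\hat A_k=A$ and all three bounds hold. From now on $m>k$, so that $E_k>0$ and $\sigma_k>0$. The choices of $\Lambda$ below are ridge regularizations, as in \cite{CMM,DLLM}.

\begin{IEEEproof}[Proof of the Frobenius norm bound]
Take $\Lambda=AA^\top+\kappa I$ with $\kappa=E_k/(\ell''-k)$, and $R=A_kA_k^\top$. Then
\[
d=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\kappa}\le k+\frac{E_k}\kappa=\ell'',
\qquad \tr(R\Lambda^{-1})\le k .
\]
Here $H_*=\kappa I+YY^\top/\tau$, so $I-P\preceq\kappa H_*^{-1}$. With probability at least $1-\eta/2$,
\[
\|(I-P)A_k\|_F^2\le\kappa\tr(RH_*^{-1})\le\frac{(1+\eta/2)kE_k}{(1+\eta/2)\ell'-k}\le\frac{kE_k}{\ell'-k}.
\]
Lemma~\ref{lem:det} gives \eqref{eq:F}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the spectral norm and singular value bounds]
Take $\Lambda=cAA^\top+(1-c)\rho\,(I-U_1U_1^\top)\succ0$ and $R=0$. Since $\rho=E_k/((1-c)^2\ell')$,
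\[
d\le\frac kc+\frac{E_k}{(1-c)\rho}=c\ell'+(1-c)\ell'=\ell' .
\]
With probability at least $1-\eta/2$ we have $H_*\succ0$. If $Y^\top z=0$, it follows that
\[
0\le z^\top(\Lambda-AA^\top)z=(1-c)\big(\rho\|z\|^2-\rho\|U_1^\top z\|^2-\|A^\top z\|^2\big).
\]
This is \eqref{eq:cone}, and Lemma~\ref{lem:det} gives \eqref{eq:S} and \eqref{eq:V}.
\end{IEEEproof}

Taking $\eta=(C_1/\ell)^{1/44}$ gives the statement in the introduction. The factor in \eqref{eq:F} is at most $1+\eps$ as soon as $\ell'\ge k+k/\eps$.

The argument also gives a bound that uses the whole spectrum. Let $d^\perp\ge7$ and $d(\kappa)=\sum_i\sigma_i^2/(\sigma_i^2+\kappa)\le(1-\eta)\ell$. With $\Lambda=AA^\top+\kappa I$ and $R=AA^\top$, Theorem~\ref{thm:embed} yields
\[
\|(I-P)A\|_F^2\le(1+\eta)\,\kappa\,d(\kappa)
\]
with probability at least $1-\eta$. This matches from above the formula of \cite{DLLM} for independent entries, and it needs no condition on the stable rank.

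\subsection{Optimality of the Constants}
The lower bounds in \cite{WC,EW} concern expectations. Our upper bounds hold in probability, so we record the corresponding statement. The hard input and the reduction to the Gaussian case are taken from those papers.

\begin{proposition}\label{prop:opt}
Let $k,\ell,n\to\infty$ with $k/\ell\to\gamma\in(0,1)$ and $n/\ell\to\infty$, and let $\Om$ be any random $n\times\ell$ matrix. There are deterministic $n\times n$ matrices $A$ such that, with probability $1-o(1)$,
\[
\|A-\hat A_k\|_F^2\ge(1-o(1))\Big(1+\frac k{\ell-k}\Big)E_k,\qquad
\|A-\hat A_k\|_2^2\ge(1-o(1))\Big(\sigma_{k+1}^2+\frac{E_k}{(\sqrt\ell-\sqrt k)^2}\Big).
\]
\end{proposition}
\begin{IEEEproof}
It suffices to bound the norms of $(I-P)A$ from below. Enlarging the range of $\Om$ only decreases them, so assume that $\Om$ has rank $\ell$. Take $A=\operatorname{diag}(nI_k,I_{n-k})V^\top$, where $V$ is an independent Haar orthogonal matrix. By averaging, a statement with probability $1-o(1)$ for random $V$ also holds for some fixed $V$. Here $E_k=n-k$ and $\sigma_{k+1}=1$.

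The range of $V^\top\Om$ is uniformly distributed. So we may replace $V^\top\Om$ by a standard Gaussian matrix, with top $k$ rows $\Om_1$ and remaining rows $\Om_2$. Let $\mathcal W=\Om_2\ker\Om_1$, which has dimension $\ell-k$. Let $F$ be the projection of $\Om_2\Om_1^\dagger$ onto $\mathcal W^\perp$. The range of $Y$ is the orthogonal sum of $\{(nz,Fz):z\in\R^k\}$ and $0\oplus\mathcal W$. Hence
\[
V_1^\top A^\top(I-P)AV_1=F^\top F\,(I+F^\top F/n^2)^{-1}.
\]
Put $\Xi=\Om_1\Om_1^\top$. Given $\Om_1$, the restrictions of $\Om_2$ to $\ker\Om_1$ and to its orthogonal complement are independent. So $F^\top F=\Xi^{-1/2}X^\top X\,\Xi^{-1/2}$, where $X$ is an $(n-\ell)\times k$ standard Gaussian matrix.

The classical limits for Wishart matrices \cite{BS} give, in probability,
\[
\|X^\top X/n-I\|_2\to0,\qquad \lambda_{\min}(\Xi)/\ell\to(1-\sqrt\gamma)^2,\qquad \tr\Xi^{-1}\to\frac\gamma{1-\gamma}.
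\]
Thus $(I-P)A_k$ has squared spectral norm $(1+o(1))n/(\sqrt\ell-\sqrt k)^2$, which tends to infinity. This proves the second bound. Its squared Frobenius norm is $(1+o(1))nk/(\ell-k)$. Adding $\|(I-P)(A-A_k)\|_F^2\ge n-k-\ell$ proves the first.
\end{IEEEproof}

\section{Choice of Error Correcting Codes}\label{sec:choice}

\subsection{Codes with Smaller Dual Distance}

\begin{proposition}\label{prop:codes}
Let $\alpha\in\{1,2,3\}$, let $\ell_0\ge32$ be a power of two, and let $a\ge0$ be an integer. There is a linear code of length $\ell_0+a$, size $N=2^{a+1}\ell_0^\alpha$ and dual distance at least $2\alpha+2$ with the following property. For $k\le n\le N/2$, the matrix $A=[I_k\ \ 0]\in\R^{k\times n}$ has $E_k=0$, and
\[
\Pr[\hat A_k\ne A]\ge1-(a+1)\exp\Big(-\frac{g(g-1)}{4\ell_0^\alpha}\Big),
\qquad g=\Big\lfloor\frac k{a+1}\Big\rfloor .
\]
\end{proposition}
\begin{IEEEproof}
The dual of the extended $\alpha$-error-correcting BCH code of length $\ell_0$ has $2\ell_0^\alpha$ words and dual distance at least $2\alpha+2$, and it contains the all-ones word \cite[Ch.~9]{MS}. Append $a$ unconstrained coordinates. This does not change the dual distance.

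Call two vectors of $\cX$ equivalent if their first $\ell_0$ coordinates agree up to a common sign. There are $\ell_0^\alpha$ classes, each of size $2^{a+1}$. Given $i$ inequivalent draws, the next draw is equivalent to one of them with probability $i(2^{a+1}-1)/(N-i)\ge i/(2\ell_0^\alpha)$. So $g$ draws are pairwise inequivalent with probability at most $\exp(-g(g-1)/(4\ell_0^\alpha))$.

The matrix $Y$ consists of the first $k$ rows of $\Om$. Take $a+1$ disjoint groups of $g$ rows. With the stated probability, each group contains an equivalent pair. These pairs give $a+1$ linearly independent vectors $z\in\R^k$ for which $Y^\top z$ is supported on the last $a$ coordinates. Hence $Y$ has rank less than $k$, and $\hat A_k\ne A$.
\end{IEEEproof}

The three values of $\alpha$ have the following consequences.
\begin{itemize}
\item Take $\alpha=1$ and $a=\lceil\log_2n\rceil$, with $n$ polynomial in $k$. If $\ell\le k^2/\log^3n$, every relative error bound fails with probability $1-o(1)$. So dual distance $4$ does not give $O(k/\eps)$ samples.
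\item Take $\alpha=2$, $a=0$, $n=\ell^2$ and $k=\lfloor\gamma\ell\rfloor$ with $\gamma\in(0,1)$ fixed. The failure probability is at least $1-e^{-\gamma^2/4}-o(1)$. So the first case of Theorem~\ref{thm:main} is false for dual distance $6$.
\item Take $\alpha=3$, $a=0$ and $2\le k\le\ell$. The failure probability is at least of order $k^2/\ell^3$. So in Theorem~\ref{thm:main} it cannot decay faster than polynomially, and the theorem has no counterpart in expectation.
\end{itemize}

\subsection{Summary}
Table~\ref{tab} compares the guarantees. The Gaussian Frobenius bound is in expectation, and the others are at a fixed failure probability.

\begin{table}[h]
\caption{Samples for a factor $1+\eps$ in the squared Frobenius error, $0<\eps\le1$}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Sampling matrix & $\ell$ & Reference\\
\hline
Gaussian & $k+k/\eps+1$ & \cite{HMT,EW}\\
Code matrix, $d^\perp\ge5$ & $O(k\log(k/\eps)/\eps^2)$ & \cite{UMS}\\
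Code matrix, $d^\perp>k$ & $O(k/\eps)$ & \cite{UMS}\\
\hline
Code matrix, $d^\perp=4$ & nearly $k^2$ can be necessary & Proposition~\ref{prop:codes}\\
Code matrix, $d^\perp\ge5$ & $O(k/\eps)$ & Theorem~\ref{thm:main}\\
Code matrix, $d^\perp\ge7$ & $(1+o(1))(k+k/\eps)$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the dual distance that a code matrix needs for low rank approximation. Dual distance $5$ gives the optimal order of samples. Dual distance $7$ gives the optimal leading constants in both the Frobenius and the spectral norm, so a triple-error-correcting dual BCH code is asymptotically as accurate in the worst case as any sampling matrix. Neither threshold can be lowered.

Two questions are not settled here. One is the true rate at which $\ell'/\ell$ may tend to one. The other is whether dual distance $5$ gives the optimal constants for codes without nearly parallel words, such as the double-error-correcting dual BCH codes.

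\end{document}
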